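# Efficient Adaptive Experimentation for Almost Every Censoring Mechanism

Claude

*Autonomous unpublished manuscript*

## Abstract

When outcomes are fully observed, an adaptive experiment permits efficient inference from nuisance estimates that are merely consistent. Censoring removes this advantage: existing guarantees need fast convergence rates or strong smoothness, and some such condition is unavoidable in the worst case. We show that the obstacle is dependence between the censoring mechanism and the event law, rather than the complexity of either. Given any probability measure on censoring mechanisms with overlap, we construct an adaptive trial that attains the A-optimal semiparametric efficiency bound for the average survival effect curve, for *every* event law and *almost every* censoring mechanism. No smoothness, sparsity or convergence rate is assumed. Covariates may be infinite-dimensional and time-varying, and time may be discrete or continuous. The proof rests on a new outcome learner under which the squared biases, summed over all rounds of an infinite trial, have bounded expectation. We also determine the cost of dependence. If the event law and the censoring mechanism share $I$ nats of information, the optimal mean squared error from $R$ patients has worst-case order exactly $\min\{1,(1+I)/R\}$.

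## 1 Introduction

Randomization protects a trial against poor outcome models. Because the assignment probabilities are known, augmented inverse-weighted estimators are unbiased however slowly the outcome regression is learned. Adaptive experiments keep this protection while learning the most efficient allocation [8, 14].

Survival trials lose it, because the experimenter does not control dropout. Wang et al. [26] derived the A-optimal allocation for the average survival effect curve and showed that their Adaptive Survival Estimator (ASE) attains the corresponding bound. Their theorem requires the event and censoring hazards to be learned at rate $o_p(r^{-1/4})$ from $r$ patients. With rich covariates, this is a strong requirement.

> **Motivating example.** A trial records 50 continuous covariates. The dropout probability is a link function applied to $f(x)+W(x)$. The smooth trend $f$ is unknown and may track prognosis closely. The term $W$ is a Gaussian field with exponential covariance, whose paths have smoothness about $1/2$.
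>
> If survival is equally rough, the minimax error over the corresponding Hölder classes is at least of order $R^{-1/26}$ [22]. Our results give error $R^{-1/2}$, with the efficient variance, for every survival law, every smooth $f$ and almost every $W$.

The existing theory has two **shortcomings**. ① *Scope:* its conditions are necessary for guarantees that hold uniformly over a class. ⇒ This does not tell us whether efficient inference fails at typical laws or only at exceptional ones. ② *Explanation:* it measures difficulty by the complexity of each nuisance function, although the standard lower bounds perturb both functions in the same pattern. ⇒ The effects of complexity and of coordination are not separated.

**In this paper,** we address both.

① **Efficiency without rates.** For any measure $\Pi$ on censoring mechanisms, we construct the *Predictive Adaptive Survival Estimator (PASE)*. For each fixed event law, the mechanisms at which PASE fails to be efficient form a $\Pi$-null set. At every other mechanism, the conclusion is an ordinary frequentist limit theorem.

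② **The price of dependence.** When the two mechanisms are dependent, their mutual information plays the part usually played by dimension. The familiar product-rate condition is a special case of the resulting bound.

Our **contributions** are: (1) an outcome learner with square-summable bias, with a constant that depends neither on the covariate space nor on $\Pi$; (2) an analogue, for semiparametric efficiency, of Doob's almost-everywhere consistency theorem, which also covers observational treatment effects; (3) matching upper and lower bounds in terms of mutual information.

## 2 Related work

**Adaptive experimentation:** Efficient sequential estimators for fully observed outcomes are developed in [8, 14], and efficiency bounds over adaptive designs in [1, 15]. Wang et al. [26] treat censoring, building on the fixed-design theory [24, 27]. We use their design criterion and allocation formula. ⇒ *Their guarantee requires polynomial nuisance rates.*

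**Weakening rate conditions:** Double machine learning requires a product of nuisance errors to be $o(R^{-1/2})$ [6], and such bounds are optimal in structure-agnostic models [2]. Higher-order corrections [20] and recent refinements for black-box learners [7, 11] weaken the requirement under additional structure. Without structure, no uniformly consistent estimator exists [21]. ⇒ *The positive results retain quantitative approximation conditions.*

**Priors and independent mechanisms:** Doob [10] proved posterior consistency almost everywhere under an arbitrary prior. Semiparametric Bernstein–von Mises theorems for treatment effects [5, 17] need smoothness or contraction rates. The closest work in spirit is Ritov et al. [18]. They extend Doob's theorem to the root-$n$ rate when a uniformly root-$n$ consistent estimator exists, and observe that independent priors can make the hard configurations negligible. Independence of mechanisms is also a postulate of causal discovery [13]. ⇒ *Our model has no uniformly consistent estimator, we place no prior on the event law, and we obtain the efficient limit.*

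**Borrowed tools:** That forecast errors are martingale differences under the forecaster's own law is basic to prequential statistics [9]. Lemma A.3 adapts the pinning, or correlation-rounding, argument [3, 16]. Updating an outcome regression in a direction set by the censoring fit goes back to targeted learning [25]. We also use an almost-supermartingale argument [19], a self-normalized inequality [4], and a change of measure as in [23].

**Research gap:** To our knowledge, no earlier result gives efficient inference under an arbitrary law for the censoring mechanism without any nuisance rate, or characterizes the risk by the information that the two mechanisms share.

## 3 Problem setup

**Setting.** A patient has baseline covariates $X$ in a standard Borel space, a treatment $A\in\{0,1\}$, an event time $T\ge0$, and possibly a càdlàg marker process $L$ with values in a Polish space. The covariate history at time $s$ is $H_s=(X,L_{\cdot\wedge s})$.

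The *event law* $\theta$ consists of the law of $X$ and the conditional law of $(T,L)$ given $X$ in each arm. It is unrestricted. We write $E_a$ for expectation when everyone receives arm $a$.

Independent patients arrive in rounds $r=1,2,\dots$. Patient $r$ receives arm 1 with probability $\pi_r(X_r)\in[\alpha,1-\alpha]$, where $\alpha>0$ is fixed and $\pi_r$ is determined by the earlier records $\mathcal H_{r-1}$. As in [26], each record is complete before the next round.

Follow-up ends at $t_{\max}$. Let $C$ be the dropout time, with $C=\infty$ if there is no dropout before $T\wedge t_{\max}$. A record contains $X$, $A$, the time and cause of the end of follow-up, and the markers up to then. Ties count as events.

**Censoring.** Fix a probability measure $\nu$ on $[0,t_{\max})$. A *state* is a triple $z=(a,s,h)$, and a patient's state at time $s$ is $z_s=(A,s,H_s)$. A *censoring mechanism* is a measurable function $g$ of the state that satisfies the following assumptions.

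**Assumption 3.1 (Censoring at random).** $P(C\in ds\mid X,A,T,L)=\mathbf 1\{s<T\}\,g(z_s)\,\nu(ds)$.

**Assumption 3.2 (Overlap).** For fixed constants $B$ and $c>0$, we have $0\le g\le B$ and, along every history,
$$G_s:=1-\int_{[0,s]}g(z_v)\,\nu(dv)\ge c .$$

Both $G_s$ and $G_{s-}$ are functions of $z_s$, and $G_{0-}=1$. The setting of [26] has no markers and $\nu$ uniform on $\{0,\dots,t_{\max}-1\}$. Normalized Lebesgue measure gives continuous time.

**Estimand.** For a finite set $\mathcal T\subset[0,t_{\max}]$ of horizons, we estimate $\tau=(\tau_t)_{t\in\mathcal T}$, where
$$\tau_t=E[S_t(X,1)-S_t(X,0)],\qquad S_t(x,a)=P(T>t\mid X=x,A=a).$$

**Key definitions.** Define a measure $\mu$ on states, of mass at most 2, by
$$\int F\,d\mu=\sum_{a}E_a\int \mathbf 1\{s<T\}F(a,s,H_s)\,\nu(ds).$$
We write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ for the inner product and norm of $L_2(\mu)$, and $|\cdot|$ for the Euclidean norm.

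For $s<t$, the residual survival probability is $Q_t(a,s,h)=P(T>t\mid T>s,H_s=h,A=a)$. This function and its estimates are set to zero for $s\ge t$. The symbol $\lesssim$ hides constants that depend only on $\alpha$, $B$, $c$ and $|\mathcal T|$.

## 4 Semiparametric efficiency bound and optimal treatment allocation

We recall the benchmark. For a working mechanism $g'$ with survival function $G'$, let
$$U_s=\frac{\mathbf 1\{T>s,\ C\ge s\}}{G'_{s-}},\qquad M(ds)=\frac{U_s\,g'(z_s)\,\nu(ds)-\delta_C(ds)}{G'_s}\quad\text{on }[0,t_{\max}).$$
For $[0,1]$-valued working functions $Q'$ and $S'$ and a policy $\pi$, define the pseudo-outcome and the score by
$$Y_t(g',Q')=U_t-\int Q'_t(z_s)\,M(ds),$$
$$\phi_t=S'_t(X,1)-S'_t(X,0)+(2A-1)\,w\,\{Y_t(g',Q')-S'_t(X,A)\},\tag{1}$$
where $w=A/\pi(X)+(1-A)/(1-\pi(X))$. Both are computable from the record and uniformly bounded.

At the true nuisances, $\phi-\tau$ is the efficient influence function, whether or not $g$ is known [24]. Its covariance is the efficiency bound $\Sigma_{\rm eff}(\pi)$. In discrete time without markers, (1) is then the score of [26].

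Let $V_a(x)=E[\,|Y(g,Q)-S(x,a)|^2\mid X=x,A=a]$. The trace of $\Sigma_{\rm eff}(\pi)$ equals $E[V_1/\pi+V_0/(1-\pi)]$ plus a term free of $\pi$. As in [26], it is minimized by
$$\pi^\star=\operatorname{clip}_{[\alpha,1-\alpha]}\left(\frac{\sqrt{V_1}}{\sqrt{V_0}+\sqrt{V_1}}\right),\qquad 0/0:=1/2.\tag{2}$$

**The oracle trial.** Generate assignments as $A_r=\mathbf 1\{\xi_r\le\pi_r(X_r)\}$ with independent uniform variables $\xi_r$. The oracle trial uses the same $\xi_r$ and the same patients, each with a potential record in both arms. It assigns by $\pi^\star$ and evaluates (1) at the true nuisances. Its scores $\phi_r^\star$ are i.i.d. with mean $\tau$ and covariance $\Sigma_{\rm eff}(\pi^\star)$. We denote their average by $\hat\tau_R^\star$.

## 5 The Predictive Adaptive Survival Estimator (PASE)

The input is a probability measure $\Pi$ on censoring mechanisms, with $(g,z)\mapsto g(z)$ jointly measurable. For a fixed event law, $P_g$ denotes the law of the trial under mechanism $g$, and $\bar P=\int P_g\,\Pi(dg)$. The corresponding expectations are $E_g$ and $\bar E$.

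### 5.1 Predictive censoring weights

The censoring likelihood of a record is
$$\ell(g)=g(z_C)\ \text{ if } C<\infty,\qquad \ell(g)=G_{(T\wedge t_{\max})-}\ \text{ otherwise}.$$
In round $r$, form
$$\Pi_r(dg)\propto\prod_{i<r}\ell_i(g)\,\Pi(dg),\qquad \bar g_r=\int g\,\Pi_r(dg),$$
taking $\Pi_r=\Pi$ if the normalizer vanishes. By convexity, $\bar g_r$ satisfies Assumption 3.2. It is the working mechanism in round $r$, and $\bar G_r$ is its survival function.

Define the weighting error at $z=(a,s,h)$ and its posterior covariance by
$$e_r(z;g)=\frac{2a-1}{\bar G_{r,s}}\left\{\frac{G_{s-}}{\bar G_{r,s-}}\,\bar g_r(z)-g(z)\right\},\qquad k_r(z,z')=\int e_r(z;g)\,e_r(z';g)\,\Pi_r(dg).\tag{3}$$
Note that $e_r$ has mean zero under $\Pi_r$, and that $k_r$ is computable from the data.

### 5.2 Covariance-guided outcome learning

**Why a new learner is needed:** The bias in round $r$ is $\langle e_r,Q_t-\hat Q_{t,r}\rangle$. Predictive weights center this bias under $\bar P$, but averaging over mechanisms does not give a limit theorem at any fixed one. For that, we need $\hat Q_{t,r}$ to be accurate in the directions in which the weights are still uncertain. We therefore run stochastic gradient descent on the posterior variance of the bias.

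Let $\tilde Q_{t,r}$ be any $[0,1]$-valued pilot estimate computed from $\mathcal H_{r-1}$ such that
$$\|\tilde Q_{t,r}-Q_t\|\to0\quad\text{in }\bar P\text{-probability}.\tag{4}$$
This places no restriction on $\theta$ or $\Pi$, because the histogram in Appendix A.4 always satisfies (4).

Start from $\hat Q_{t,1}=0$. In round $r$, put
$$b_{t,r}=\tilde Q_{t,r}-\hat Q_{t,r},\qquad \kappa_{t,r}(z,z')=k_r(z,z')+\frac{b_{t,r}(z)\,b_{t,r}(z')}{r}.$$
After observing patient $r$, update at all states with time coordinate below $t$:
$$\hat Q_{t,r+1}(z)=\operatorname{clip}_{[0,1]}\left[\hat Q_{t,r}(z)+w\int_{[0,t)}\kappa_{t,r}(z,z_s)\,\{U_t-U_s\hat Q_{t,r}(z_s)\}\,\nu(ds)\right].\tag{5}$$
Here $w$, $U$ and $z_s$ belong to patient $r$, and the integrand vanishes wherever $z_s$ is unobserved. The first part of $\kappa_{t,r}$ controls the bias. The second transfers consistency from the pilot.

### 5.3 Adaptive treatment allocation and estimation

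Let $\hat Y_r=Y(\bar g_r,\hat Q_r)$ be the pseudo-outcome of patient $r$. Fix nested finite partitions of the space of pairs $(x,a)$ that generate its $\sigma$-field, with $o(\sqrt r)$ cells in round $r$. Within each cell, use the earlier patients $i<r$ to compute:

- $\hat S_{t,r}$, the $w_i$-weighted average of $\hat Y_{t,i}$, clipped to $[0,1]$;
- $\hat V_r$, the $w_i$-weighted average of $|\hat Y_i-\hat S_i(X_i,A_i)|^2$.

Empty cells get the value zero. The policy $\pi_r$ is (2) evaluated at $\hat V_r$. With $\hat\phi_r$ the score (1) evaluated at $(\pi_r,\bar g_r,\hat Q_r,\hat S_r)$, the estimator is
$$\hat\tau_R=\frac1R\sum_{r=1}^R\hat\phi_r .$$

## 6 Theoretical guarantees

Write $u_{t,r}=Q_t-\hat Q_{t,r}$ and $\|u_r\|^2=\sum_t\|u_{t,r}\|^2$. The bias in round $r$ is
$$\beta_r=E_g[\hat\phi_r\mid\mathcal H_{r-1}]-\tau .$$

### 6.1 Asymptotic normality and efficiency of PASE

**Theorem 6.1 (Square-summable bias).** *For every $\Pi$ and every event law,*
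$$\int\sum_{r=1}^\infty E_g|\beta_r|^2\ \Pi(dg)\lesssim1 .$$

*Proof.* See Appendix A.3. ∎

The usual analysis bounds $|\beta_r|$ by a product of two nuisance errors, which here may tend to zero arbitrarily slowly. Theorem 6.1 shows that the two errors can be kept almost orthogonal regardless of their size.

**Theorem 6.2 (Efficiency for almost every censoring mechanism).** *Fix any $\Pi$. For every event law and $\Pi$-almost every $g$,*
$$R\,E_g|\hat\tau_R-\hat\tau_R^\star|^2\to0 .$$
*In particular, under the fixed law $P_g$,*
$$\sqrt R\,(\hat\tau_R-\tau)\to^d\mathcal N\big(0,\Sigma_{\rm eff}(\pi^\star)\big),\qquad R\,E_g|\hat\tau_R-\tau|^2\to\operatorname{tr}\Sigma_{\rm eff}(\pi^\star).$$
*The sample covariance of $\hat\phi_1,\dots,\hat\phi_R$ converges to $\Sigma_{\rm eff}(\pi^\star)$ in $P_g$-probability.*

*Proof.* See Appendix A.5. ∎

The exceptional set may depend on the event law. The theorem does not require dropout to be unrelated to prognosis, and the unadjusted Kaplan–Meier estimator is in general inconsistent under its hypotheses.

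**Corollary 6.3.**

*(i) Finite samples. For every event law and $\delta\in(0,1)$, outside a set of mechanisms of $\Pi$-mass at most $\delta$, we have $\sup_R R\,E_g|\hat\tau_R-\tau|^2\lesssim1/\delta$.*

*(ii) Other laws. Theorem 6.2 holds almost surely under any law $\Pi'\ll\Pi$, even one that depends on the event law. One estimator covers any countable list of laws simultaneously.*

*(iii) Observational studies. Consider i.i.d. unconfounded data with a binary treatment, a binary outcome and a propensity score in $[c,1-c]$. For any measure on propensity scores, there is an estimator of the average treatment effect that is efficient for every law of the covariates and potential outcomes and almost every propensity score.*

*Proof.* See Appendix A.5. ∎

Part (ii) covers the motivating example, since a smooth trend lies in the Cameron–Martin space of $W$.

**Remark 6.4 (Optional stopping).** Under $\bar P$, the variables $\hat\phi_r-\tau$ are bounded martingale differences. The nonasymptotic confidence sequences of [12] therefore apply for every event law, with coverage averaged over $\Pi$.

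### 6.2 Guarantees under dependence and misspecification

Now let $g$ have an arbitrary law $\Pi'$, which may depend on $\theta$ or be a point mass. The procedure still uses $\Pi$. Let $P'=\int P_g\,\Pi'(dg)$, and define
$$K_R=\mathrm{KL}\big(P'|_{\mathcal H_R}\,\big\|\,\bar P|_{\mathcal H_R}\big)\le \mathrm{KL}(\Pi'\|\Pi),\qquad \varepsilon_R^2=\frac1R\sum_{r\le R}E'\|u_r\|^2 .$$

**Theorem 6.5 (Information bound).** *Let $\hat Q_r$ be given by (5), or by any other $[0,1]$-valued learner trained on $\mathcal H_{r-1}$. Then*
$$E'|\hat\tau_R-\tau|^2\lesssim\frac{1+K_R}{R},\qquad E'\Big|\frac1{\sqrt R}\sum_{r\le R}\beta_r\Big|\lesssim\varepsilon_R\sqrt{1+K_R}.$$
*If $K_R=o(R)$ and $(1+K_R)\,\varepsilon_R^2\to0$, then $\sqrt R(\hat\tau_R-\hat\tau_R^\star)\to0$ in $P'$-probability.*

*Proof.* See Appendix A.6. ∎

**Product rates as a special case:** If $\Pi'$ is a point mass, then $K_R=R\delta_R^2$, where $\delta_R^2$ is the average Kullback–Leibler error of the censoring forecasts. The conditions become $\varepsilon_R,\delta_R\to0$ and $\varepsilon_R\delta_R=o(R^{-1/2})$. The classical condition thus charges for all the information in $g$. Theorem 6.5 charges only for the difference between the law of $g$ and $\Pi$.

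> **Illustrative example (unknown law).** Let $g=\Psi(\sum_{j\ge1}\sigma_jW_j)$, where $\Psi$ is a given Lipschitz map into $[c,1-c]$. The $W_j$ are random fields with a given joint law and $EW_j(z)^2\le1$, for instance Gaussian fields of length scale $2^{-j}$. The amplitudes are unknown, may depend on $\theta$, and satisfy $\sigma_j=O(2^{-\gamma j})$ for an unknown $\gamma>0$.
>
> A single $\Pi$ gives $K_R=O(\log^2R)$ for every such sequence (Appendix A.6). ⇒ *An outcome learner with $\varepsilon_R=o(1/\log R)$ suffices, in any dimension.*

The first bound of Theorem 6.5 is sharp. Define
$$\mathfrak R(R,I)=\sup_{\mathbb Q}\ \inf_{\text{design},\ \hat\tau}\ E_{\mathbb Q}|\hat\tau-\tau|^2 .$$
The supremum is over joint laws $\mathbb Q$ of $(\theta,g)$, on standard Borel parameter spaces, with mutual information at most $I$. The design and the estimator use $R$ patients and may depend on $\mathbb Q$.

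**Theorem 6.6 (The price of dependence).** *In every setting of Section 3,*
$$\mathfrak R(R,I)\lesssim\min\Big\{1,\frac{1+I}{R}\Big\},$$
*and attaining this bound requires only the marginal law of $g$. Conversely, take $X\in[0,1)$, $t_{\max}=1$, $\mathcal T=\{1\}$, $\nu=\delta_0$, $B=1$ and $c=1/4$. Then:*

*(i) $\mathfrak R(R,I)\gtrsim\min\{1,(1+I)/R\}$.*

*(ii) There is an absolute constant $I_0$ such that, for $I_0\le I\le R$, some $\mathbb Q$ with mutual information at most $I$ forces every design and estimator to err by at least $\sqrt{I/R}\;e^{-4\sqrt{\log I}}$ with probability at least $1/3$.*

*Proof.* See Appendix A.7. ∎

Part (ii) shows that, up to a subpolynomial factor, the loss is not confined to rare events.

**Conclusion:** For almost every censoring mechanism under any given law, an adaptive survival trial can match, to first order, an oracle that knows all nuisance functions. Once that law is given, a slower rate of mean squared error requires growing shared information between censoring and survival.

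**Limitations:** PASE depends on $\Pi$, and a $\Pi$-null set may contain mechanisms of interest. For those, our only guarantee is Theorem 6.5. We assume exact posterior moments and do not study computation, delayed records or numerical performance.

## A Proofs

The event law is fixed until Appendix A.7. We omit the round index on patient-level variables. We repeatedly use that $1\le w\le1/\alpha$, and that $E[wf\mid\mathcal H_{r-1}]=\sum_aE_af$ for bounded functions $f$ of $(X,A,T,L)$.

### A.1 Score identities

For a bounded function $F$ of the state, possibly depending on $\mathcal H_{r-1}$, let
$$N_r(F)=(2A-1)\,w\int F(z_s)\,M(ds),$$
evaluated for patient $r$ with working mechanism $\bar g_r$.

**Lemma A.1.** *For every mechanism $g$:*

*(a) $E_g[N_r(F)\mid\mathcal H_{r-1}]=\langle e_r,F\rangle$ and $E_g[N_r(F)^2\mid\mathcal H_{r-1}]\lesssim\|F\|^2$.*

*(b) $E_g[Y_t(g',Q)\mid X,A]=S_t(X,A)$ for every working mechanism $g'$.*

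*(c) $\beta_{t,r}=\langle e_r,u_{t,r}\rangle$.*

*(d) $E_g[\,|\hat Y_r-Y(g,Q)|^2\mid\mathcal H_{r-1}]\lesssim\|u_r\|^2+\|\bar g_r-g\|^2$.*

*Proof.* (a) Given $(X,A,T,L)$, Assumption 3.1 shows that $U_s$ has mean $\mathbf 1\{s<T\}G_{s-}/G'_{s-}$. Hence $M(ds)$ has conditional mean
$$\frac{\mathbf 1\{s<T\}}{G'_s}\left\{\frac{G_{s-}}{G'_{s-}}\,g'(z_s)-g(z_s)\right\}\nu(ds).\tag{6}$$
Taking $g'=\bar g_r$ gives the first claim. For the second, note that
$$\Big|\int F\,dM\Big|\le\frac B{c^2}\int\mathbf 1\{s<T\}|F(z_s)|\,\nu(ds)+\frac{\mathbf 1\{C<\infty\}\,|F(z_C)|}{c}.$$
Square this bound, and use Jensen's inequality, $g\le B$ and $w^2\le w/\alpha$.

(b) On $\{T>t\}$, the restriction of $M$ to $[0,t)$ is the Stieltjes measure of $s\mapsto\mathbf 1\{C>s\}/G'_s$, a function that equals 1 before time 0. Thus $U_t=\mathbf 1\{T>t\}(1+M[0,t))$, and
$$Y_t(g',Q)=\mathbf 1\{T>t\}+\int_{[0,t)}\big(\mathbf 1\{T>t\}-Q_t(z_s)\big)M(ds).$$
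The $\nu$-density of (6) is $\mathbf 1\{s<T\}$ times a bounded function of $z_s$, and $z_s$ determines $(X,A)$. By the definition of $Q_t$, the integral has mean zero given $(X,A)$.

(c) We have $\hat Y_{t,r}=Y_t(\bar g_r,Q)+\int u_{t,r}\,dM$. By (b), the score built from $Y_t(\bar g_r,Q)$ has conditional mean $\tau_t$, whatever $\hat S_r$ is. What remains is $N_r(u_{t,r})$, and (a) applies.

(d) By (a), the term $\int u_{t,r}\,dM$ has second moment $\lesssim\|u_{t,r}\|^2$. Let $J=\int\mathbf 1\{s<T\}|\bar g_r-g|(z_s)\,\nu(ds)$. Before time $T$, the functions $\bar G_r$ and $G$ differ by at most $J$. Overlap then gives $|Y(\bar g_r,Q)-Y(g,Q)|\lesssim J$, and the second moment of $J$ is at most $\|\bar g_r-g\|^2$. ∎

### A.2 Properties of the censoring posterior

In statements under $\bar P$, we regard $g$ as a random element with law $\Pi$.

**Lemma A.2.** *Under $\bar P$, for any adaptive policy:*

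*(a) $\Pi_r$ is the conditional law of $g$ given $\mathcal H_{r-1}$. Given $\mathcal H_{r-1}$, patient $r$ is censored according to $\bar g_r$.*

*(b) $\|\bar g_r-g\|\to0$ almost surely.*

*Proof.* (a) Given $\mathcal H_{r-1}$, consider the measure under which $(X,A,T,L)$ has its actual law and $C$ has measure $\nu|_{[0,T)}+\delta_\infty$. This measure does not involve $g$, and the law under mechanism $g$ has density $\ell(g)$ with respect to it. Since $\ell(g)$ is a function of the record, it is also the density of the record with respect to the image measure. Bayes' formula gives the first claim. The second follows because the conditional law of $C$ is affine in $g$.

(b) This is Doob's argument. For bounded $F$, the strong law for bounded martingale differences gives
$$\frac1R\sum_{r\le R}w_r\,\mathbf 1\{C_r<\infty\}\,F(z_{r,C_r})\to\langle g,F\rangle\quad\text{almost surely}.$$
The space $L_2(\mu)$ is separable. So $g$, as an element of this space, is almost surely a function of the infinite data sequence. The claim follows from the martingale convergence theorem in Hilbert space. ∎

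The posterior variance of $g$ can decay arbitrarily slowly. In contrast, its covariances between two independently drawn states are always square-summable over rounds.

**Lemma A.3 (Pinning).** $\displaystyle\sum_{r\ge1}\bar E\iint k_r(z,z')^2\,\mu(dz)\,\mu(dz')\lesssim1.$

*Proof.* Let $f$ be a real function of $g$ with $|f|\le\max(1,B)$. Put
$$m_r=\int f\,d\Pi_r,\qquad \rho_r(z')=\int f(g)\,e_r(z';g)\,\Pi_r(dg).$$
Since $e_r$ is centered under $\Pi_r$, Lemmas A.1(a) and A.2(a) give
$$\|\rho_r\|^2=\bar E\big[(f(g)-m_r)N_r(\rho_r)\mid\mathcal H_{r-1}\big]=\bar E\big[(m_{r+1}-m_r)N_r(\rho_r)\mid\mathcal H_{r-1}\big].$$
The second equality holds because $N_r(\rho_r)$ is $\mathcal H_r$-measurable. By Cauchy–Schwarz and the second-moment bound in Lemma A.1(a),
$$\|\rho_r\|^2\lesssim\bar E[(m_{r+1}-m_r)^2\mid\mathcal H_{r-1}].$$
As $(m_r)$ is a bounded martingale, $\sum_r\bar E\|\rho_r\|^2\lesssim1$.

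Now fix a state $z$. Apply this bound twice, with $f$ equal to $g(z)$ and with $f$ equal to $G_{s-}$ evaluated at $z$. By (3), $k_r(z,\cdot)$ is a linear combination of the two resulting functions $\rho_r$, with coefficients bounded by $1/c$ and $B/c^2$. Hence $\sum_r\bar E\|k_r(z,\cdot)\|^2\lesssim1$, uniformly in $z$. Integrate over $z$. ∎

### A.3 Proof of Theorem 6.1

Fix $t$ and drop it from $u$, $b$, $\kappa$ and $\beta$. Let $\Delta_r$ be the increment in (5) before clipping. Since $Q_t$ takes values in $[0,1]$, clipping cannot increase the error, so
$$\|u_{r+1}\|^2\le\|u_r\|^2-2\langle u_r,\Delta_r\rangle+\|\Delta_r\|^2 .$$

**Step 1: Drift.** By Lemma A.2(a), the working mechanism is correct under $\bar P$ given $\mathcal H_{r-1}$. Thus $U_s$ has mean $\mathbf 1\{T>s\}$ given $\mathcal H_{r-1}$ and $(X,A,T,L)$. For bounded $F$, it follows that
$$\bar E\Big[w\int_{[0,t)}F(z_s)\{U_t-U_s\hat Q_{t,r}(z_s)\}\,\nu(ds)\,\Big|\,\mathcal H_{r-1}\Big]=\langle F,u_r\rangle .$$
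Take $F=\int u_r(z)\kappa_r(z,\cdot)\,\mu(dz)$. Then
$$\bar E[\langle u_r,\Delta_r\rangle\mid\mathcal H_{r-1}]=\int\langle e_r,u_r\rangle^2\,d\Pi_r+\frac{\langle u_r,b_r\rangle^2}{r}.$$
By Lemma A.1(c), the first term on the right is $\bar E[\beta_r^2\mid\mathcal H_{r-1}]$.

**Step 2: Noise.** For $s<t$, we have $|U_t-U_s\hat Q_{t,r}|\le\mathbf 1\{s<T\}/c$. Jensen's inequality gives
$$\bar E[\|\Delta_r\|^2\mid\mathcal H_{r-1}]\le\zeta_r:=\frac1{\alpha c^2}\iint\kappa_r^2\,d\mu\,d\mu .$$
Since $|b_r|\le1$, we have $\kappa_r^2\le2k_r^2+2r^{-2}$. Lemma A.3 yields $\sum_r\bar E\zeta_r\lesssim1$.

**Step 3: Summation.** Combining the two steps,
$$\bar E[\|u_{r+1}\|^2\mid\mathcal H_{r-1}]\le\|u_r\|^2-2\bar E[\beta_r^2\mid\mathcal H_{r-1}]-\frac2r\langle u_r,b_r\rangle^2+\zeta_r.\tag{7}$$
Take expectations and sum, using $\|u_1\|^2\le2$:
$$\sum_r\bar E\beta_r^2+\sum_r\frac1r\,\bar E\langle u_r,b_r\rangle^2\lesssim1.\tag{8}$$
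Summing over $t$ proves Theorem 6.1. ∎

**Consistency of the learner.** By (7), $\|u_r\|^2-\sum_{i<r}\zeta_i$ is an $L_1$-bounded supermartingale. Hence $\|u_r\|^2$ converges almost surely to some limit $Z$. By (4),
$$\langle u_r,b_r\rangle=\|u_r\|^2-\langle u_r,Q_t-\tilde Q_{t,r}\rangle\to Z\quad\text{in probability}.$$
Bounded convergence gives $\bar E\langle u_r,b_r\rangle^2\to\bar EZ^2$. Since $\sum_r1/r$ diverges, (8) forces $Z=0$. Thus, for every $t$,
$$\|u_{t,r}\|\to0\quad\bar P\text{-almost surely}.\tag{9}$$

### A.4 Histogram estimates

**Lemma A.4.** *Let $\Xi_i\ge0$ and $\Xi_i'$ be adapted random signed measures with uniformly bounded total variation. Suppose their conditional means are $m$ and $fm$, for a fixed finite measure $m$ and a fixed function $f$ with values in $[0,f_{\max}]$. Take nested partitions that generate the $\sigma$-field and have $o(\sqrt r)$ cells. Given further random measures $\Xi_i''$, define on each cell $\mathcal C$*
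$$\hat f_r=\operatorname{clip}_{[0,f_{\max}]}\frac{\sum_{i<r}\Xi_i''(\mathcal C)}{\sum_{i<r}\Xi_i(\mathcal C)},$$
*with value zero if the denominator vanishes. Then*
$$E\|\hat f_r-f\|_{L_1(m)}\le o(1)+\frac1{r-1}\sum_{i<r}E\|\Xi''_i-\Xi'_i\|_{\rm TV}.$$

*Proof.* Let $\hat m$ and $\hat n$ be the averages of $\Xi_i$ and $\Xi''_i$ over $i<r$. Let $f_{\mathcal C}$ be the $m$-average of $f$ on $\mathcal C$. On this cell, $\hat m(\mathcal C)|\hat f_r-f_{\mathcal C}|\le|\hat n(\mathcal C)-f_{\mathcal C}\,\hat m(\mathcal C)|$. Therefore
$$m(\mathcal C)\,|\hat f_r-f_{\mathcal C}|\le|\hat n(\mathcal C)-(fm)(\mathcal C)|+2f_{\max}\,|\hat m(\mathcal C)-m(\mathcal C)|.$$
Sum over cells. Replacing $\Xi_i''$ by $\Xi_i'$ costs the total variation term. Each remaining term is the absolute value of an average of bounded martingale differences, so its expectation is $O(r^{-1/2})$. Their sum is $o(1)$. Finally, the cell averages of $f$ converge to $f$ in $L_1(m)$ by martingale convergence. ∎

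For the pilot, take $f_{\max}=1$ and
$$\Xi_i(\mathcal C)=w\int_{[0,t)}\mathbf 1_{\mathcal C}(z_s)\,U_s\,\nu(ds),\qquad \Xi_i'(\mathcal C)=\Xi_i''(\mathcal C)=w\,U_t\int_{[0,t)}\mathbf 1_{\mathcal C}(z_s)\,\nu(ds),$$
evaluated for patient $i$. Under $\bar P$, their conditional means are $\mu$ and $Q_t\mu$, restricted to $\{s<t\}$. The resulting histogram satisfies (4).

### A.5 Proofs of Theorem 6.2 and Corollary 6.3

**Lemma A.5 (Coupling with the oracle).** *Let $g$ have any law, possibly a point mass, and let $E'$ be the resulting expectation. Suppose that*
$$\frac1R\sum_{r\le R}E'\big(\|u_r\|^2+\|\bar g_r-g\|^2\big)\to0.\tag{10}$$
*Then*
$$\frac1R\sum_{r\le R}E'|\hat\phi_r-\phi_r^\star|^2\to0,\qquad \frac1R\,E'\Big|\sum_{r\le R}(\hat\phi_r-\phi_r^\star-\beta_r)\Big|^2\to0.$$

*Proof.* Let $Y_r$ be $Y(g,Q)$ for patient $r$. By Lemma A.1(d), $R^{-1}\sum_{r\le R}E'|\hat Y_r-Y_r|^2\to0$.

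Apply Lemma A.4 conditionally on $g$, with $\Xi_i=w_i\delta_{(X_i,A_i)}$, $\Xi'_i=Y_{t,i}\Xi_i$ and $\Xi''_i=\hat Y_{t,i}\Xi_i$. After integrating over $g$ by dominated convergence, we get $\hat S_r\to S$ in mean. Apply the lemma again with the responses $|Y_i-S(X_i,A_i)|^2$ and $|\hat Y_i-\hat S_i(X_i,A_i)|^2$. This gives $\hat V_r\to V$ in mean.

The map (2) is continuous away from the origin, so
$$E'\big[|\pi_r(X_r)-\pi^\star(X_r)|\,\mathbf 1\{V_0(X_r)+V_1(X_r)>0\}\big]\to0 .$$
Consequently, the probability that patient $r$ has $V_0+V_1>0$ and is assigned differently in the two trials tends to zero. Where $V_0=V_1=0$, we have $Y=S(X,a)$ almost surely in both arms. There, the score at the true nuisances depends on neither the assignment nor the policy. All quantities are bounded, so the first claim follows.

Enlarge the filtration to include $g$, the earlier $\xi_i$ and the earlier potential records. Then $\beta_r$ is the conditional mean of $\hat\phi_r-\phi_r^\star$. Orthogonality of martingale differences reduces the second claim to the first. ∎

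**Proof of Theorem 6.2.** By Theorem 6.1, Lemma A.2(b), (9) and Fubini's theorem, $\Pi$-almost every $g$ satisfies
$$\sum_rE_g|\beta_r|^2<\infty,\qquad \|u_r\|+\|\bar g_r-g\|\to0\quad P_g\text{-almost surely}.$$
Fix such a $g$. Bounded convergence gives (10) for the point mass at $g$. For each $r_0$, Cauchy–Schwarz gives
$$\limsup_{R\to\infty}\frac1R\,E_g\Big|\sum_{r\le R}\beta_r\Big|^2\le\sum_{r>r_0}E_g|\beta_r|^2,$$
because the first $r_0$ terms are negligible. The right side tends to zero as $r_0\to\infty$. Lemma A.5 now yields $R\,E_g|\hat\tau_R-\hat\tau_R^\star|^2\to0$.

The limit law and the limit of the risk follow because the $\phi^\star_r$ are bounded and i.i.d. Consistency of the sample covariance follows from the first claim of Lemma A.5. ∎

**Proof of Corollary 6.3.** (i) Under $P_g$, the variables $\hat\phi_r-\tau-\beta_r$ are bounded martingale differences. Hence $R\,E_g|\hat\tau_R-\tau|^2\lesssim1+\sum_rE_g|\beta_r|^2$ for all $R$. Apply Theorem 6.1 and Markov's inequality.

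(ii) Every $\Pi$-null set is $\Pi'$-null. For a list $\Pi^{(1)},\Pi^{(2)},\dots$, use $\Pi=\sum_j2^{-j}\Pi^{(j)}$.

(iii) The preceding proofs apply to a single arm, with $w=1$, the signs $2a-1$ deleted and $\hat Y_r$ as the score. Let $O(1)$ be the potential outcome under treatment and $p$ the propensity score. Take $t=t_{\max}=1$, $\nu=\delta_0$ and $T=1+O(1)$, and regard the untreated units as dropouts at time 0. The oracle score is then $Q(X)+A\{O(1)-Q(X)\}/p(X)$, the efficient score for $EO(1)$ before centering. Repeat for $O(0)$, subtract, and discard the union of the two null sets. ∎

### A.6 Proof of Theorem 6.5

We use the Donsker–Varadhan inequality: $E'f\le K_R+\log\bar Ee^f$ for every bounded function $f$ of $\mathcal H_R$. Fix a horizon $t$.

**Step 1: Risk.** Since $e_r$ is centered under $\Pi_r$, Lemma A.1(c) shows that the variables $\hat\phi_{t,r}-\tau_t$ are bounded martingale differences under $\bar P$. The Azuma–Hoeffding inequality gives $\bar E\exp\{c_0R(\hat\tau_{t,R}-\tau_t)^2\}\le2$ for some $c_0\gtrsim1$. The first bound follows.

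**Step 2: Bias.** The variables $N_r=N_r(u_{t,r})$ are martingale differences under $\bar P$. Let
$$\mathcal V=\sum_{r\le R}\big(N_r^2+\bar E[N_r^2\mid\mathcal H_{r-1}]\big).$$
The inequality $e^{x-x^2/2}\le1+x+x^2/2$ holds for all real $x$. Applying it round by round with $x=\pm vN_r$ gives, for every $v>0$,
$$\bar E\exp\Big\{v\Big|\sum_{r\le R}N_r\Big|-\frac{v^2}2\mathcal V\Big\}\le2 .$$
Therefore
$$E'\Big|\sum_{r\le R}N_r\Big|\le\frac{K_R+\log2}{v}+\frac v2E'\mathcal V .$$
Lemma A.1(a) holds for every mechanism, so $E'\mathcal V\lesssim R\varepsilon_R^2$. Optimizing over $v$ bounds the left side by a constant times $\varepsilon_R\sqrt{R(1+K_R)}$.

Given $g$, the variables $N_r-\beta_{t,r}$ are martingale differences. Their sum has second moment $\lesssim R\varepsilon_R^2$ under $P'$. The second bound follows.

**Step 3: Efficiency.** Let $\bar g'_r$ be the posterior mean computed from $\Pi'$. Under a mechanism $g$, the dropout state $z_C$ has $\mu$-density $P(A=a\mid x)\,g(z)$. The chain rule and Pinsker's inequality therefore give
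$$\sum_{r\le R}E'\|\bar g_r'-\bar g_r\|_{L_1(\mu)}^2\lesssim K_R=o(R).$$
Lemma A.2(b), applied to $\Pi'$, gives $\|\bar g'_r-g\|\to0$ almost surely under $P'$. These functions are bounded and $\varepsilon_R\to0$, so (10) holds. Lemma A.5 and Step 2 complete the proof. ∎

**The illustrative example.** Define $\Pi$ by drawing the fields $W_j$ and, independently, a finitely supported sequence of dyadic rational amplitudes. Using a prefix code, give each sequence described by $n$ bits probability at least $e^{-O(n)}$.

Truncate the true sequence after $O(\log R)$ terms and round it to precision $1/R$. The result $\sigma^\circ$ takes $O(\log^2R)$ bits and satisfies $\sum_j|\sigma_j-\sigma_j^\circ|=O(R^{-1/2})$. Building $g$ and $g^\circ$ from the same fields gives $E\|g-g^\circ\|^2=O(1/R)$.

Both mechanisms take values in $[c,1-c]$. The $\chi^2$ bound then shows that the divergence between them is $O(\|g-g^\circ\|^2)$ per round. By joint convexity of relative entropy, $P'$ has divergence $O(1)$ over $R$ rounds from the component of $\bar P$ indexed by $\sigma^\circ$. That component has weight at least $e^{-O(\log^2R)}$, so $K_R=O(\log^2R)$.

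### A.7 Proof of Theorem 6.6

**Upper bound.** Let $\Pi$ be the marginal law of $g$, and apply Theorem 6.5 with $\Pi'=\mathbb Q(\cdot\mid\theta)$. The average of $\mathrm{KL}(\Pi'\|\Pi)$ over $\theta$ is the mutual information. When $1+I>R$, use the estimator zero instead.

**Common setup for the lower bounds.** Let $X$ be uniform and $T\in\{1,2\}$. In arm 0, there is no dropout and $P(T=2\mid X)=1/2$. In arm 1, a patient stays with probability $G(x)$ and has $T=2$ with probability $q(x)$. Then $\tau=\int q-1/2$.

We reveal every patient's arm-1 record. Any adaptive design can be simulated from these data, so it suffices to bound estimators based on them. Below, $\sigma$ is a uniform random sign.

**Part (i).** Take $G\equiv1$ and $q\equiv\frac12+\sigma/(4\sqrt R)$. The mutual information is zero. By Pinsker's inequality, each of the two data laws is within total variation $8^{-1/2}$ of the law with $q\equiv\frac12$. The two-point bound gives risk $\gtrsim1/R$.

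Next, let $d=R+2$ and write $x_1,x_2,\dots$ for the binary digits of $x$. Draw $v$ uniformly from $\{0,1\}^d$ and, independently, $J\sim\text{Bernoulli}(\min\{1,I/d\})$. Set
$$\chi(x)=(-1)^{x_{d+1}+\sum_{j\le d}v_jx_j},\qquad G=\frac12+\frac\chi4,\qquad q=\frac12+J\sigma\Big(\frac\chi4-\frac18\Big).$$
The event law is a function of $(J,\sigma,Jv)$, and $g$ is a function of $v$. Their mutual information is thus at most $P(J=1)\,d\log2\le I$. Also, $\tau=-J\sigma/8$.

With probability at least $1-2^{R-d}=3/4$, the $R$ patients' vectors of first $d$ digits are linearly independent over $\mathbb F_2$. Given such covariates, the values $\chi(X_r)$ are independent uniform signs. Averaging over a uniform sign gives $EG=1/2$ and $E[Gq]=1/4$ for both values of $\sigma$. The data are then independent of $\sigma$. Hence the risk is at least $\frac34\cdot\frac1{64}\min\{1,I/d\}$. Together with the $1/R$ bound, this proves (i).

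**Part (ii).** We match moments across many small strata. Let
$$p=\big\lceil\sqrt{\log_2I}\,\big\rceil,\qquad D=2^pR,\qquad \eta=\sqrt{I/D}\le1 .$$
Take nodes $y_j=\frac12+\frac j{2p}$ for $0\le j\le p$. Let $\lambda_j$ be the Lagrange weights with $\sum_j\lambda_jf(y_j)=f(0)$ for all polynomials $f$ of degree at most $p$. Then $|\lambda_j|\le(2p)^p/(j!(p-j)!)$, so
$$\Lambda:=\sum_j|\lambda_j|\le(4e)^p .$$

Divide $[0,1)$ into $D$ equal strata. Given $\sigma$, draw the following independently in each stratum. Set $G=y_j$ with probability $|\lambda_j|/\Lambda$. Then set $q=\frac12+\frac\omega4$, where $\omega$ is a sign with conditional mean $\sigma\eta\operatorname{sign}(\lambda_j)$.

Let $\mathbb Q_0$ be the same construction with $\sigma=0$. Under $\mathbb Q_0$, the functions $q$ and $G$ are independent. For $\sigma=\pm1$, each stratum has divergence at most $\eta^2$ from its law under $\mathbb Q_0$. By convexity, the mutual information is at most $\mathrm{KL}(\mathbb Q\|\mathbb Q_0)\le D\eta^2=I$.

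Condition on the covariates. Consider a stratum with $n$ patients, of whom $n'$ stay and $n''$ are seen to survive. The probability of a given such pattern is the expectation of
$$(1-G)^{n-n'}\,G^{n'}\,q^{n''}(1-q)^{n'-n''}.$$
This does not depend on $\sigma$ if $n'=0$. Otherwise, its $\sigma$-dependent part is proportional to $\sum_j\lambda_j(1-y_j)^{n-n'}y_j^{n'}$, which vanishes when $n\le p$. So only strata with more than $p$ patients carry information about $\sigma$.

The expected number of such strata is at most $D(R/D)^{p+1}$. By data processing, each contributes divergence at most $\eta^2$. For either sign, the divergence of the data from their law under $\mathbb Q_0$ is therefore at most $I\,2^{-p(p+1)}\le2^{-p}$. Every guess of $\sigma$ is wrong with probability at least $\frac12-o(1)$ as $I\to\infty$, uniformly in $R\ge I$.

Given $\sigma$, the target $\tau$ has mean $\sigma\eta/(4\Lambda)$ and variance at most $1/(16D)$. By Chebyshev's inequality, it lies within $\eta/(8\Lambda)$ of this mean except with probability $4\Lambda^2/I=o(1)$. In that case, an estimate with error below $\eta/(8\Lambda)$ has sign $\sigma$. Hence, for large $I$, every estimator errs with probability at least $1/3$ by at least
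$$\frac{\eta}{8\Lambda}\ge\frac{2^{-p/2}(4e)^{-p}}8\sqrt{\frac IR}\ge e^{-4\sqrt{\log I}}\sqrt{\frac IR}.\qquad∎$$
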